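# THE OPTIMAL GAIN OVER 1 − 1/e FOR MAXIMIZING A MONOTONE SUBMODULAR FUNCTION SUBJECT TO A MATROID CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:2^X\to\mathbb R_+$ be a monotone submodular function and $(X,\mathcal I)$ a matroid on $n$ elements, both given by oracles. Calinescu, Chekuri, Pál, and Vondrák [*SIAM J. Comput.*, 40 (2011), pp. 1740–1766] gave a randomized $(1-1/e)$-approximation for $\max_{S\in\mathcal I}f(S)$. No larger constant is possible with polynomially many queries. We determine how far beyond $1-1/e$ an algorithm can go. For every $0<\delta\le 1/e$ and every matroid, we give a randomized $(1-1/e+\delta)$-approximation running in time $2^{O(\delta^2n)}\mathrm{poly}(n)$. We also show that the exponent is optimal up to a constant factor in the value oracle model. In particular, the best ratio achievable in randomized polynomial time in this model is $1-1/e+\Theta(\sqrt{(\log n)/n})$. The algorithm interleaves the continuous greedy process with *random exchanges*, which occasionally capture many elements of an optimal solution. A *protection step* lets it profit from the captured elements without identifying them.

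**Key words.** monotone submodular set function, matroid, continuous greedy, query complexity, approximation algorithm

**AMS subject classifications.** 68W20, 68W25, 68Q17

## 1. Introduction.

We are given a ground set $X$ with $n$ elements, a matroid $\mathcal M=(X,\mathcal I)$, and a function $f:2^X\to\mathbb R_+$ with $f(\emptyset)=0$. The function is *monotone*, meaning that $f(A)\le f(B)$ for $A\subseteq B$. It is also *submodular*, meaning that
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)$$
for all $A,B\subseteq X$. We seek an independent set whose value is close to $OPT=\max_{S\in\mathcal I}f(S)$. Throughout, $f$ is accessed by a value oracle and $\mathcal M$ by a membership oracle.

**Going beyond $1-1/e$.** The main theorem of Calinescu, Chekuri, Pál, and Vondrák [5] is a randomized polynomial-time $(1-1/e)$-approximation for this problem. The constant cannot be increased [8, 18], so any polynomial-time improvement of the ratio must vanish as $n$ grows. A remark in section 3.1 of [5] obtains an improvement of order $1/d$, where $d$ is the rank of the matroid. In the worst case this is of order $1/n$. We find the right order of magnitude, together with the whole tradeoff between the improvement and the running time.

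**THEOREM 1.1.** *There is an absolute constant $C$ and a randomized algorithm with the following property. Given $0<\delta\le1/e$, a monotone submodular function $f:2^X\to\mathbb R_+$, and a matroid on $X$, it runs in time $2^{C\delta^2n}\,\mathrm{poly}(n)$ and returns an independent set $S$ with*
$$\mathbf E[f(S)]\ \ge\ (1-1/e+\delta)\,OPT.$$
*The same bound holds for $f(S)$ itself with probability at least $1-2e^{-2n}$.*

We prove this theorem in section 3, after an overview in section 2. The exponent is optimal even under a cardinality constraint.

**THEOREM 1.2.** *For every $n$ and every $0<\delta\le1/e$, there is a uniform matroid on $n$ elements with the following property. Any randomized algorithm that achieves expected ratio $1-1/e+\delta$ for all monotone submodular functions makes at least $\frac\delta2\,2^{\delta^2n/200}-1$ value queries in the worst case.*

The proof is in section 4. The two theorems together give the following.

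**COROLLARY 1.3.** *Fix $c>0$ and let $n$ be sufficiently large. For monotone submodular maximization over an arbitrary matroid, the ratio*
$$1-\frac1e+c\sqrt{\frac{\log n}{n}}$$
*is achievable in randomized polynomial time. Every algorithm making at most $n^c$ value queries has ratio at most $1-1/e+O_c(\sqrt{(\log n)/n})$.*

**Applications.** The submodular welfare problem with $p$ players and $m$ items is a special case with $n=pm$ [5, section 4.1]. It therefore admits a randomized polynomial-time ratio of $1-1/e+\Omega(\sqrt{\log(pm)/(pm)})$. We do not claim that this is optimal for welfare.

**Remarks on efficiency.** The result is asymptotic. Our constant $C$ is about $10^{22}$, and the polynomial has high degree. For $\delta$ above a small absolute constant, Theorem 1.1 follows from exhaustive search. We count arithmetic operations on real numbers at unit cost.

**Prior and related work.** The greedy algorithm has ratio $1/2$ [11]. The algorithm of [5] combines the continuous greedy process with pipage rounding, which originates in [1]. The ratio $1-1/e-\epsilon$ was later obtained by local search [10], deterministically [4], by a Poisson process [13], and with fewer queries [2]. Terao [20] recently reduced the number of queries to nearly linear.

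Better ratios are known under additional assumptions, such as bounded curvature [19]. Closest to our question is the work of Feldman, Naor, and Schwartz [9], whose gain over $1-1/e$ is proportional to the *density* of the constraint. A uniform matroid of rank $d$ has density $d/n$. Balancing this against the gain $1/d$ of [5] leads to the order $n^{-1/2}$ in that case. A general matroid, however, can have rank $\Omega(n)$ and density $O(1/n)$ at once. We know of no earlier guarantee for all matroids whose gain, as a function of $n$, exceeds the order $1/n$.

Several ingredients of our proof come from earlier work.

- The factor $1-y_j$ that separates a marginal value from a partial derivative is exploited in [5, Appendix A] and in [9].
- Ganz Rozenman, Kulik, Schwartz, and Singh [13] maintain a scaled base under random single-element exchanges. Our acceptance probabilities are of Metropolis type.
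- Repeating an experiment until it overlaps an optimal solution unusually well is the principle of monotone local search [12, 7].
- The protection step uses the greedy vectors of Edmonds [6] and the Lovász extension [15]. It combines them with online gradient descent [22], in the manner of Blackwell approachability [3].

Theorem 1.2 is a quantitative instance of the standard hidden-optimum method [18, 16, 21]. For comparison, [14] gives a lower bound of $\exp(\Omega(\delta^2d))$ for rank $d\le\delta n$, which also applies to quantum algorithms. Our main contribution is the algorithm.

## 2. Overview of techniques.

We first fix notation and explain the idea of the algorithm. We then prove the lemmas on matroids and submodular functions that its analysis needs.

### 2.1. Preliminaries.

**Notation.** We write $S+j$ for $S\cup\{j\}$, $S-j$ for $S\setminus\{j\}$, and $f_A(j)=f(A+j)-f(A)$. For a vector $w$, let $w(A)=\sum_{j\in A}w_j$. The rank function of $\mathcal M$ is $r$.

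We delete all loops and fix an optimal solution $O$. The case $OPT=0$ is trivial, so in the analysis we scale $f$ to have $f(O)=1$. Then all marginal values lie in $[0,1]$, and $f(X)\le n$. The algorithm learns the scale only through the value $U$ of the greedy solution, which satisfies $1/2\le U\le1$ [11].

**Multilinear extension.** For $y\in[0,1]^X$, let $R(y)$ contain each $j$ independently with probability $y_j$, and let $F(y)=\mathbf E[f(R(y))]$. We write $y\vee B$ for the vector obtained from $y$ by raising the coordinates in $B$ to 1.

Let $G$ be the multilinear extension of any monotone submodular function $g$ with marginal values in $[0,1]$. Then $0\le\partial_jG\le1$, $-1\le\partial_i\partial_jG\le0$, and $\partial_j\partial_jG=0$. In particular, $\nabla G$ is nonincreasing, and $G(x)\le G(y)+\nabla G(y)\cdot(x-y)$ for $x\ge y$. For $h,\kappa\ge0$, whenever the arguments lie in the cube,
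$$G(y+h\mathbf 1_I)\ge G(y)+h\sum_{j\in I}\partial_jG(y)-n^2h^2,\tag{2.1}$$
$$G(y+\kappa(\mathbf e_j-\mathbf e_u))\ge G(y)+\kappa(\partial_jG(y)-\partial_uG(y)),\tag{2.2}$$
$$g(O)\le G(y)+\sum_{o\in O}(1-y_o)\,\partial_oG(y).\tag{2.3}$$
The first two inequalities follow from Taylor's formula. The third is the expectation of $g(O)\le g(R)+\sum_{o\in O}g_R(o)$ for $R=R(y)$.

**Pipage rounding.** We use the following result.

**THEOREM 2.1** ([5, Lemma 3.5]). *There is a randomized polynomial-time procedure* **PipageRound** *that converts a convex combination $x$ of bases into a base $S$, without access to the objective. For every monotone submodular $g$ with multilinear extension $G$, it satisfies $\mathbf E[g(S)]\ge G(x)$.*

### 2.2. Our approach.

The continuous greedy process moves in the direction of a base of maximum weight with respect to $\nabla F(y)$. By (2.3), its value grows at rate at least
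$$1-F(y)+\sum_{o\in O}y_o\,\partial_oF(y).$$
The first two terms give the ratio $1-1/e$. We want the last term to be of order $\delta$. For this, a fraction of order $\delta$ of the optimum should have coordinates of constant size in $y$.

**Our solution.**

1. We keep a base $S$ inside $y$, with a small constant coefficient. Random elements are exchanged into $S$ and then *locked* there. The probability of an exchange decreases exponentially with the harm it does, so the total expected harm is small. Nevertheless, with probability $2^{-O(\delta^2n)}/\mathrm{poly}(n)$, enough elements of $O$ are locked.
2. Later greedy steps could destroy the marginal values of exactly those locked elements that belong to $O$. To prevent this, we perturb the objective. For every subset of the locked elements at once, a fast loss of marginal value is then repaid, in expectation, by an increase of $F$.

Section 2.3 supplies the tool for the first step, and section 2.4 the tools for the second.

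### 2.3. Exchange thresholds.

For $w\in\mathbb R_+^X$ and $Z\in\mathcal I$, define
$$\rho_w(Z)=\max\{w(I): I\subseteq X\setminus Z,\ I\cup Z\in\mathcal I\},\qquad J(Z)=\{j\notin Z: Z+j\in\mathcal I\}.$$
The *threshold* of $j\in J(Z)$ is $\alpha_j(w)=\rho_w(Z)-\rho_w(Z+j)$. The set $Z$ will be clear from the context.

**LEMMA 2.2.** *Let $0\le w\le b$ and $Z\in\mathcal I$. Let $O'$ have maximum $w$-weight among the subsets of $O\setminus Z$ whose union with $Z$ is independent.*

(a) *For $j\in J(Z)$, we have $w_j\le\alpha_j(w)\le\alpha_j(b)\le\max_i b_i$.*

(b) *If $S\supseteq Z$ is a base and $j\in J(Z)$, then there is $u\in S\setminus Z$ such that $S-u+j$ is a base and $w_u\le\alpha_j(w)$.*

(c) $w(O\setminus O')\le\rho_w(\emptyset)-\rho_w(Z)\le\rho_b(\emptyset)-\rho_b(Z)$.

(d) $\sum_{o\in O'}\alpha_o(b)\le\rho_b(\emptyset)$ *and* $\sum_{o\in O'}(\alpha_o(w)-w_o)\le\rho_w(\emptyset)-w(O)$.

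*Proof.* Let $X_\theta=\{i:w_i>\theta\}$. The greedy algorithm in $\mathcal M/Z$ gives
$$\rho_w(Z)=\int_0^\infty\big(r(X_\theta\cup Z)-r(Z)\big)\,d\theta.$$
Hence $\alpha_j(w)$ is the measure of the set of $\theta\ge0$ for which $X_\theta\cup Z$ spans $j$. This proves (a).

For (b), take $u=j$ if $j\in S$. Otherwise, consider the circuit in $S+j$. It is not contained in $Z+j$, so let $u$ be its lightest element outside $Z+j$. Then $X_\theta\cup Z$ spans $j$ for every $\theta<w_u$.

For (c), the function $\phi(Y)=r(Y)+r(Z)-r(Y\cup Z)$ is nondecreasing in $Y$, because $r$ is submodular. The three quantities in (c) are the integrals over $\theta$ of $\phi(O\cap X_\theta)$, $\phi(X_\theta)$, and $\phi(\{i:b_i>\theta\})$. These three sets are nested.

For (d), $O'$ is independent in $\mathcal M/Z$. So $X_\theta\cup Z$ spans at most $r(X_\theta\cup Z)-r(Z)$ of its elements. Integration gives $\sum_{o\in O'}\alpha_o(w)\le\rho_w(Z)$, and likewise for $b$. The first claim follows. For the second, (c) gives $\rho_w(Z)-w(O')\le\rho_w(\emptyset)-w(O)$. ∎

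### 2.4. Chain vectors.

Let $\sigma$ be an ordering of a set $Z$, and let $Z_{<j}$ consist of the elements preceding $j$. The *chain vector* $v^\sigma(y)\in\mathbb R^Z$ has coordinates
$$v^\sigma_j(y)=F(y\vee(Z_{<j}+j))-F(y\vee Z_{<j}).$$
We write $v^\sigma(y;A)$ for the sum of its coordinates in $A$.

Fix $\kappa\in(0,1)$. For $\lambda\in[0,1]^Z$, let $\sigma(\lambda)$ order $Z$ by nonincreasing $\lambda_j$, and define
$$G_\lambda(y)=(1-\kappa)F(y)+\kappa\int_0^1F\big(y\vee\{j\in Z:\lambda_j>\theta\}\big)\,d\theta.$$
This is the multilinear extension of a monotone submodular function that dominates $f$. Its gradient satisfies
$$(1-\kappa)\nabla F(y)\le\nabla G_\lambda(y)\le\nabla F(y).\tag{2.4}$$

**LEMMA 2.3.** *The following hold for every ordering $\sigma$ of $Z$.*

(a) *For $A\subseteq Z$, we have $0\le v^\sigma(y;A)\le\sum_{j\in A}\partial_jF(y)$.*

(b) $G_\lambda(y)=F(y)+\kappa\lambda\cdot v^{\sigma(\lambda)}(y)\ge F(y)+\kappa\lambda\cdot v^\sigma(y)$.

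(c) *Changing $y_i$ by $\pm s$, where $s\ge0$, changes $v^\sigma(y)$ by at most $s\,\partial_iF(y)$ in the $\ell_1$ norm.*

*Proof.* We have $v^\sigma_j(y)=\mathbf E[f_{R(y)\cup Z_{<j}}(j)]$, which is nonnegative and nonincreasing in $y$. By submodularity,
$$v^\sigma(y;A)\le F(y\vee A)-F(y)\le\sum_{j\in A}\partial_jF(y).$$
This proves (a). The first inequality is an equality when $A$ is a prefix of $\sigma$, so integrating it over the level sets of $\lambda$ proves (b).

For (c), all coordinates of $v^\sigma$ move in the same direction. Their sum is $F(y\vee Z)-F(y)$, which is affine in $y_i$ with slope between $-\partial_iF(y)$ and 0. ∎

We would like to use $G_\lambda$ with $\lambda$ proportional to the indicator vector of $Z\cap O$, but this set is unknown. The standard guarantee of online gradient descent [22] provides a substitute.

**LEMMA 2.4.** *Let $|Z|\le n$, let $\eta>0$, and let $\psi:[0,1]^Z\to[-1,1]^Z$ be any map. Set $\lambda^1=0$, and let $\lambda^{i+1}$ be the projection of $\lambda^i-\eta\psi(\lambda^i)$ onto $[0,1]^Z$. Then every $\lambda^*\in[0,1]^Z$ satisfies*
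$$\frac1M\sum_{i=1}^M\psi(\lambda^i)\cdot(\lambda^i-\lambda^*)\le\frac n{2\eta M}+\frac{\eta n}2.$$

*Proof.* Sum the inequalities $\|\lambda^{i+1}-\lambda^*\|_2^2\le\|\lambda^i-\lambda^*\|_2^2-2\eta\,\psi(\lambda^i)\cdot(\lambda^i-\lambda^*)+\eta^2n$. ∎

## 3. The algorithm for a ratio beyond $1-1/e$.

We may assume $\delta\ge1/n$, by increasing $\delta$ if necessary. We use the parameters
$$\tau=\tfrac1{10},\qquad\kappa=10^{-4},\qquad\gamma=4\cdot10^8\,\delta,\qquad K=\frac1{\kappa U},\qquad N=10^4n^4,\qquad h=\frac1N.$$
If $\gamma>1/100$, or if $n$ is below a suitable absolute constant, exhaustive search meets the bounds of Theorem 1.1. So we assume that $\gamma\le1/100$ and that $n$ is large. All constants hidden in $O(\cdot)$ are absolute, and all ties are broken by a fixed rule.

### 3.1. Continuous greedy with random exchanges.

**Estimates.** At the start we draw $n^3N^5$ independent uniform vectors $\xi\in(0,1]^X$. Let $\tilde F(y)$ be the average of $f(\{j:\xi_j\le y_j\})$ over these vectors. The algorithm evaluates $\tilde F$ only on the grid $\{0,h,\dots,1\}^X$. By Hoeffding's inequality and a union bound,
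$$|\tilde F(y)-F(y)|\le h^2\quad\text{at every grid point},\tag{3.1}$$
except with probability at most $2(N+1)^ne^{-2nN}\le e^{-2n}$. From now on we fix a sample satisfying (3.1).

The *estimate* of a chain vector or of $G_\lambda$ is obtained by replacing $F$ with $\tilde F$. A partial derivative $\partial_j$ is estimated by the difference of the estimated values at $y_j=1$ and $y_j=0$. Each estimate has error at most $2h^2$.

Estimated derivatives and chain coordinates are averages of marginal values over one fixed sample. They therefore lie in $[0,1]$. For the same reason, the estimated gradients are nonincreasing in $y$ and satisfy (2.4) exactly.

**Greedy steps.** A *greedy step* replaces $y$ by $y'=y+h\mathbf 1_I$, where $I$ is a base of maximum weight for the estimate of $\nabla F(y)$. By (2.1) and (2.3),
$$1-F(y')\le(1-h)(1-F(y))+O(n^2h^2).\tag{3.2}$$

**Exchanges.** In the middle phase of the algorithm, the *state* is a tuple $(z,S,Z,\sigma)$. Here $z$ is a vector, $S$ is a base, $Z\subseteq S$ is the set of locked elements, and $\sigma$ is an ordering of $Z$. The current point is $y=z+\kappa\mathbf 1_S$. A vector $b$ is fixed before this phase begins.

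Subroutine **Move**$(\lambda)$, for $\lambda\in[0,1]^Z$:

1. Let $w$ be the estimate of $\nabla G_\lambda(y)$, and let $I$ be a base of maximum $w$-weight.
2. For each $j\in J(Z)$, find an element $u_j$ as in Lemma 2.2(b), and set
$$\ell_j=\alpha_j(w)-w_j,\qquad\beta_j=\alpha_j(b),\qquad p_j=\max\big\{n^{-3},\ e^{-Kn(\ell_j+\gamma\beta_j)}\big\}.$$
3. Select at most one element of $J(Z)$, choosing $j$ with probability $h\gamma p_j$.
4. Set $z\leftarrow z+h\mathbf 1_I$ and $\sigma\leftarrow\sigma(\lambda)$. If $j$ was selected, set $S\leftarrow S-u_j+j$ and $Z\leftarrow Z+j$, and append $j$ to $\sigma$.

For a given state, let $y'$ be the random point that **Move**$(\lambda)$ would produce. Let $\psi(\lambda)\in[-1,1]^Z$ be the estimate of
$$\mathbf E\big[v^{\sigma(\lambda)}(y')\big]-(1-h)\,v^\sigma(y).\tag{3.3}$$
Both vectors here are indexed by the set $Z$ before the move. A move has at most $n+1$ outcomes, so $\psi(\lambda)$ can be computed in polynomial time.

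ALGORITHM **Trial**:

1. Starting from $\mathbf 0$, make $\tau N$ greedy steps, reaching a point $y^0$. Let $b$ be the estimate of $\nabla F(y^0)$.
2. Make $\kappa N$ more greedy steps, reaching $y^0+\kappa x$, where $x$ is a convex combination of bases. Set $S\leftarrow$ **PipageRound**$(x)$, $z\leftarrow y^0$, and $Z\leftarrow\emptyset$.
3. Repeat $\tau N$ times: compute $\lambda^1,\dots,\lambda^M$ as in Lemma 2.4, with $M=N^4$ and $\eta=h^2/U$; choose one of them uniformly at random; execute **Move** with it.
4. Starting from $z+\kappa\mathbf 1_S$, make $(1-2\tau-\kappa)N$ greedy steps. Apply **PipageRound** to the resulting point and return the base.

The point rounded in step 4 is a convex combination of bases, and a trial takes polynomial time.

**The algorithm.** Run **Trial** independently $\lceil n^5\exp(6\gamma^2n/\kappa)\rceil$ times. Also make $N$ greedy steps from $\mathbf 0$, and round the result independently $n^2$ times. Return the best base found. The running time is $2^{O(\delta^2n)}\mathrm{poly}(n)$.

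We first dispose of an easy case. Suppose that $F(y^0)\ge0.19$. The run of $N$ greedy steps passes through $y^0$. By (3.2), it ends with value at least $1-0.81e^{-0.9}-o(1)>2/3$. No independent set has value above 1, so each rounding exceeds $0.65$ with constant probability. The best one does so with probability at least $1-e^{-2n}$, which is more than we need.

In the rest of the section we assume $F(y^0)<0.19$.

**LEMMA 3.1.** *We have $\rho_b(\emptyset)\le2$. Throughout step 3, we have $F(y)\le0.4$, $y\le\frac12\mathbf 1$, $w\le b$, and*
$$\partial_jF(y)\le b_j+O(h^2),\qquad\partial_jF(y)\le2w_j+O(h^2)\qquad\text{for all }j.\tag{3.4}$$

*Proof.* In step 1, every estimated gradient dominates $b$. By (2.1), $F(y^0)\ge\tau\rho_b(\emptyset)-O(n^2h)$, and so $\rho_b(\emptyset)\le2$.

In step 3, $y-y^0$ is a nonnegative combination of bases with total coefficient at most $\tau+\kappa$. Hence $y_j\le2\tau+\kappa$ and $F(y)\le0.19+2(\tau+\kappa)+O(nh^2)\le0.4$. The remaining claims follow from $y\ge y^0$ and (2.4). ∎

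### 3.2. The guided process.

Let $\mathbf P$ be the distribution of one trial. For the analysis only, we define a second distribution $\mathbf P^*$, which depends on $O$. We denote its expectation by $\mathbf E^*$.

In a move with weights $w$, define the *excess*
$$\Delta=\rho_w(\emptyset)-w(O)\ge0,$$
and let $O'\subseteq J(Z)$ be the set from Lemma 2.2. By Lemmas 2.2(d) and 3.1,
$$\sum_{o\in O'}\ell_o\le\Delta,\qquad\sum_{o\in O'}\beta_o\le2.\tag{3.5}$$

The process $\mathbf P^*$ keeps a *cost*, initially 0, and has a budget $\Lambda=3Kn\gamma^2$. Once $\lambda$ has been drawn, the move is called *guided* if the cost is at most $\Lambda$ and $\Delta\le\gamma$.

In a guided move, each $o\in O'$ is selected with probability $h\gamma$ instead of $h\gamma p_o$. The extra probability is taken from the outcome in which nothing is selected. If a guided move selects $o\in O'$, the cost increases by $\ln(1/p_o)$. Everything else is as under $\mathbf P$, including the computation of $\psi$ and of $\lambda^1,\dots,\lambda^M$.

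**LEMMA 3.2.** *Every event $\mathcal E$ satisfies $\mathbf P[\mathcal E]\ge n^{-3}e^{-\Lambda}\,\mathbf P^*[\mathcal E]$.*

*Proof.* The only outcomes that are more likely under $\mathbf P^*$ are selections of some $o\in O'$ in a guided move. Each is more likely by the factor $1/p_o$. So the likelihood ratio of a complete run is at most the exponential of its final cost. The cost stops growing once it exceeds $\Lambda$, and each increment is at most $3\ln n$. ∎

For $0\le k\le\tau N$, a subscript $k$ refers to the state after $k$ moves. Let $\chi_k$ be the indicator that the cost is then at most $\Lambda$, and let
$$D_k=\rho_b(\emptyset)-\rho_b(Z_k).$$
Selecting $j$ increases $D_k$ by $\beta_j\ge b_j$. Therefore $b(Z_k)\le D_k$.

We have $se^{-s}\le1$ for $s\ge0$, $1/K\le\kappa$, and $\ell_j,\beta_j\in[0,1]$. The definition of $p_j$ thus gives
$$\sum_{j\in J(Z)}p_j(\ell_j+\gamma\beta_j)\le n\Big(\frac1{Kn}+\frac2{n^3}\Big)\le2\kappa.\tag{3.6}$$

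**LEMMA 3.3.** *For every $k$, we have $\mathbf E^*[\chi_k]\ge0.9$ and $\mathbf E^*[D_k]\le0.01$.*

*Proof.* By (3.5), the expected cost of a guided move is at most
$$h\gamma\sum_{o\in O'}Kn(\ell_o+\gamma\beta_o)\le3hKn\gamma^2=h\Lambda.$$
The expected total cost is at most $\tau\Lambda$, and Markov's inequality gives the first claim.

By (3.5) and (3.6), a move increases $D_k$ by at most $h(2\kappa+2\gamma)$ in expectation. Hence $\mathbf E^*[D_k]\le2\tau(\kappa+\gamma)\le0.01$. ∎

### 3.3. Analysis of a move.

We measure progress by the potential
$$\Psi_k=F(y_k)+\mu_k\,v^{\sigma_k}(y_k;Z_k\cap O),\qquad\text{where }\ \mu_k=\frac\kappa2(\tau-kh).$$
The second term is a credit for the gain that the locked optimal elements will produce in the remaining moves. It vanishes for $k=0$ and for $k=\tau N$.

In this subsection we condition on the history of the first $k<\tau N$ moves. We write $(z,S,Z,\sigma)$ for the state, $y$ for the current point, and $y'$ for the next point. Put
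$$A=Z\cap O,\qquad a=v^\sigma(y),\qquad\lambda^*=\frac{\mu_{k+1}}\kappa\mathbf 1_A\in[0,1]^Z,$$
and define $H_\lambda(x)=F(x)+\mu_{k+1}v^{\sigma(\lambda)}(x;A)$. By Lemma 2.3(b),
$$H_\lambda(x)=G_\lambda(x)+\kappa(\lambda^*-\lambda)\cdot v^{\sigma(\lambda)}(x).\tag{3.7}$$
A selected element is placed last in the new ordering. Therefore
$$\Psi_{k+1}=H_\lambda(y')+\mu_{k+1}T,\tag{3.8}$$
where $T=F(y'\vee(Z+o))-F(y'\vee Z)\ge0$ if an element $o\in O$ is selected, and $T=0$ otherwise.

We first consider a move made with the algorithm's own probabilities. The next lemma shows that it preserves the existing credit.

**LEMMA 3.4.** *With the expectation taken over $\lambda$ and over the selection in* **Move**,
$$\mathbf E[H_\lambda(y')]\ge(1-h)\Psi_k+h\big(1+\mathbf E[\Delta]-2\kappa^2\gamma\big)-O(n^2h^2).$$

*Proof.* Fix $\lambda$, and let $y^{(j)}=y+\kappa(\mathbf e_j-\mathbf e_{u_j})$. By (2.2) and the choice of $u_j$,
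$$G_\lambda(y^{(j)})\ge G_\lambda(y)-\kappa\ell_j-O(h^2).\tag{3.9}$$
If $j$ is selected, then $y'\ge y^{(j)}$. With probability at least $1-nh$, nothing is selected and $y'=y+h\mathbf 1_I$. Using (2.1), (3.6), and $w(I)\le n$, we get
$$\mathbf E[G_\lambda(y')\mid\lambda]\ge G_\lambda(y)+h\,w(I)-2h\kappa^2\gamma-O(n^2h^2).$$

We have $w(I)=w(O)+\Delta$, and $y_o\ge\kappa$ for every $o\in A$. So (2.3), (2.4), and Lemma 2.3(a) give
$$w(O)\ge1-G_\lambda(y)+\frac\kappa2\,a(A)-O(nh^2).$$
Combining the last two inequalities,
$$\mathbf E[G_\lambda(y')\mid\lambda]\ge(1-h)G_\lambda(y)+h\Big(1+\Delta+\frac\kappa2a(A)-2\kappa^2\gamma\Big)-O(n^2h^2).\tag{3.10}$$

Now average over $\lambda$. By Lemma 2.4 and the definition (3.3),
$$\mathbf E\big[(\lambda^*-\lambda)\cdot v^{\sigma(\lambda)}(y')\big]\ge(1-h)\,\mathbf E[(\lambda^*-\lambda)\cdot a]-O(nh^2).\tag{3.11}$$
Add $\kappa$ times (3.11) to the average of (3.10). By (3.7), the left-hand side becomes $\mathbf E[H_\lambda(y')]$. On the right-hand side, Lemma 2.3(b) gives
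$$G_\lambda(y)+\kappa(\lambda^*-\lambda)\cdot a\ \ge\ F(y)+\mu_{k+1}a(A)\ =\ \Psi_k-\frac{h\kappa}2a(A).$$
The term $\frac{h\kappa}2a(A)$ in (3.10) pays for the last term here, and the lemma follows. ∎

Guidance creates new credit. We show that the harm it does is of lower order in $\kappa$.

**LEMMA 3.5.** *Conditioned on the first $k$ moves,*
$$\mathbf E^*[\Psi_{k+1}]\ge(1-h)\Psi_k+h+h\gamma\big(\mu_{k+1}(0.3\chi_k-1.5D_k)-8\kappa^2\big)-O(n^2h^2).$$

*Proof.* Fix a value of $\lambda$ for which the move is guided. We bound the two terms of (3.8) in turn.

*The effect on $H_\lambda$.* Let $o\in O'$ and $u=u_o$. Pass from $y$ to $y^{(o)}$ by first decreasing coordinate $u$ and then increasing coordinate $o$. The intermediate point dominates $y^0$, so $\partial_oF\le b_o+O(h^2)$ there. By Lemma 2.3(c), (3.4), and Lemma 2.2(a) and (b),
$$\big\|v^{\sigma(\lambda)}(y^{(o)})-v^{\sigma(\lambda)}(y)\big\|_1\le\kappa(2w_u+b_o)+O(h^2)\le3\kappa\beta_o+O(h^2).$$
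Together with (3.7) and (3.9), this gives
$$H_\lambda(y^{(o)})-H_\lambda(y)\ge-\kappa\ell_o-3\kappa^2\beta_o-O(h^2).$$
The partial derivatives of $H_\lambda$ are $O(1)$, so adding $h\mathbf 1_I$ to both points changes this difference by $O(nh)$.

For each $o\in O'$, guidance moves probability at most $h\gamma$ from the outcome $y+h\mathbf 1_I$ to the outcome $y^{(o)}+h\mathbf 1_I$. By (3.5),
$$\mathbf E^*[H_\lambda(y')\mid\lambda]\ge\mathbf E[H_\lambda(y')\mid\lambda]-h\gamma(\kappa\Delta+6\kappa^2)-O(n^2h^2).\tag{3.12}$$

*The new credit.* Suppose that $o\in O'$ is selected. Every coordinate other than $o$ increases by at most $h$, and $\partial_oF$ does not depend on coordinate $o$. Hence
$$T=(1-y'_o)\,\partial_oF(y'\vee Z)\ge\tfrac12\,\partial_oF(y\vee Z)-nh.$$
By Lemma 3.1 and $b(Z)\le D_k$, we have $F(y\vee Z)\le0.4+D_k+O(nh^2)$. By (3.4) and Lemma 2.2(c), we have $\sum_{o\in O\setminus O'}\partial_oF(y)\le2D_k+O(nh^2)$. Applying (2.3) at the point $y\vee Z$,
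$$\sum_{o\in O'}\partial_oF(y\vee Z)\ge1-F(y\vee Z)-\sum_{o\in O\setminus O'}\partial_oF(y)\ge0.6-3D_k-O(nh^2).$$
Each $o\in O'$ is selected with probability $h\gamma$, so
$$\mathbf E^*[T\mid\lambda]\ge h\gamma(0.3-1.5D_k)-O(n^2h^2).\tag{3.13}$$

*Combining the bounds.* The distribution of $\lambda$ is the same in both processes. By (3.8), Lemma 3.4, (3.12), and (3.13),
$$\mathbf E^*[\Psi_{k+1}]\ge(1-h)\Psi_k+h\big(1-2\kappa^2\gamma+\mathbf E[\Gamma]\big)-O(n^2h^2),$$
where
$$\Gamma=\begin{cases}(1-\gamma\kappa)\Delta+\gamma\mu_{k+1}(0.3-1.5D_k)-6\gamma\kappa^2&\text{if the move is guided,}\\ \Delta&\text{otherwise.}\end{cases}$$
It remains to check that $\Gamma\ge\gamma\mu_{k+1}(0.3\chi_k-1.5D_k)-6\gamma\kappa^2$. For a guided move, this holds because $\chi_k=1$ and $\Delta\ge0$. For any other move, either $\chi_k=0$ and the right-hand side is negative, or $\Gamma=\Delta>\gamma$. ∎

### 3.4. The approximation guarantee.

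**LEMMA 3.6.** *The output $S_{\rm out}$ of a trial satisfies $\mathbf E^*[f(S_{\rm out})]\ge1-1/e+4\delta$.*

*Proof.* The map $x\mapsto F(y^0+\kappa x)$ is the multilinear extension of a monotone submodular function. So (3.2) and Theorem 2.1 give
$$1-\mathbf E^*[\Psi_0]\le(1-h)^{(\tau+\kappa)N}+O(n^2h).$$
By Lemma 3.3, $\mathbf E^*[0.3\chi_k-1.5D_k]\ge1/4$. Lemma 3.5 therefore yields
$$1-\mathbf E^*[\Psi_{k+1}]\le(1-h)\big(1-\mathbf E^*[\Psi_k]\big)-h\gamma\Big(\frac{\mu_{k+1}}4-8\kappa^2\Big)+O(n^2h^2).$$

We unroll this recurrence over the $\tau N$ moves. All powers of $1-h$ that occur lie in $[0.9,1]$, and
$$h\sum_{k=0}^{\tau N-1}\mu_{k+1}=\frac{\kappa\tau(\tau-h)}4\ge\frac{\kappa\tau^2}5.$$
The total gain is thus at least
$$\gamma\Big(\frac{0.9\,\kappa\tau^2}{20}-8\kappa^2\tau\Big)=3.7\cdot10^{-8}\,\gamma.$$
Since $\Psi_{\tau N}=F(y_{\tau N})$, we obtain
$$1-\mathbf E^*[F(y_{\tau N})]\le(1-h)^{(2\tau+\kappa)N}-3.7\cdot10^{-8}\gamma+O(n^2h).$$

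Finally, apply (3.2) and Theorem 2.1 to step 4. As $(1-h)^N\le1/e\le(1-h)^{N-1}$, we get
$$1-\mathbf E^*[f(S_{\rm out})]\le\frac1e-\frac{3.7}e\cdot10^{-8}\gamma+O(n^2h).$$
Here $10^{-8}\gamma=4\delta\ge4/n$, $3.7/e>1.3$, and $n^2h=O(n^{-2})$. The lemma follows for large $n$. ∎

*Proof of Theorem 1.1.* Let $\mathcal E$ be the event that a trial returns a base of value at least $1-1/e+2\delta$. No base has value above 1, so Lemma 3.6 implies $\mathbf P^*[\mathcal E]\ge2\delta\ge2/n$. Since $\Lambda\le6\gamma^2n/\kappa$, Lemma 3.2 gives
$$\mathbf P[\mathcal E]\ge2n^{-4}\exp(-6\gamma^2n/\kappa).$$
The probability that all trials fail is therefore at most $e^{-2n}$.

The case $F(y^0)\ge0.19$ was handled in section 3.1 with the same failure probability, and (3.1) fails with probability at most $e^{-2n}$. So with probability at least $1-2e^{-2n}$, the algorithm returns a base of value at least $1-1/e+2\delta$. As $2e^{-2n}\le\delta$, its expected value is at least $1-1/e+\delta$. ∎

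## 4. A matching lower bound.

We now prove Theorem 1.2. Its bound is negative when $n<25/\delta$, so assume $n\ge25/\delta$. Set
$$\epsilon=\delta/4,\qquad m=\lceil6/\epsilon\rceil\le25/\delta,\qquad d=\lfloor n/m\rfloor\ge\delta n/50.$$
The matroid is uniform of rank $d$. Fix $d$ disjoint groups of $m$ elements each. Let $O$ contain one element from each group, chosen uniformly and independently.

**The objective.** For $u\ge0$ and $0\le v\le1$, put $s=v-\epsilon(u+v+1)$ and
$$V(u,v)=\begin{cases}e^{-u-v}&\text{if }s\le0,\\ e^{s-u-v}(1-s)&\text{if }s\ge0.\end{cases}$$
Define
$$f^O(S)=1-V\Big(\frac{|S\setminus O|}d,\frac{|S\cap O|}d\Big).$$

**LEMMA 4.1.** *The function $f^O$ is monotone and submodular, with values in $[0,1]$. It satisfies $f^O(\emptyset)=0$ and $f^O(O)\ge1-\delta/2$.*

*Proof.* The function $e^s(1-s)$ has value 1 and derivative 0 at $s=0$. Hence $V$ is continuously differentiable. For monotonicity and submodularity, it therefore suffices to show that on each piece the first partial derivatives are nonpositive and the second partial derivatives are nonnegative.

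This is clear for $s\le0$. For $s\ge0$, write $W=e^{s-u-v}$. Since $v\le1$ and $u\ge0$, we have $1-s\ge2\epsilon$. Thus
$$\begin{aligned}
V_u&=W\big(\epsilon-(1+\epsilon)(1-s)\big)\le0,\\
V_v&=-W\big(\epsilon(1-s)+1-\epsilon\big)\le0,\\
V_{uu}&=W(1+\epsilon)\big((1+\epsilon)(1-s)-2\epsilon\big)\ge0,\\
V_{uv}&=W\big(\epsilon(1+\epsilon)(1-s)+1-2\epsilon^2\big)\ge0,\\
V_{vv}&=W\big(\epsilon^2(1-s)+2\epsilon(1-\epsilon)\big)\ge0.
\end{aligned}$$
Finally, $V>0$, $V(0,0)=1$, and $V(0,1)=2\epsilon e^{-2\epsilon}\le\delta/2$. ∎

*Proof of Theorem 1.2.* Let $f^\circ(S)=1-e^{-|S|/d}$, which is also monotone and submodular. We have $f^O(S)=f^\circ(S)$ unless $|S\cap O|>\epsilon(|S|+d)$.

For a fixed set $S$, the variable $|S\cap O|$ is a sum of independent Bernoulli variables. Its mean is at most $|S|/m\le\epsilon|S|/6$. Such a sum $Y$ satisfies $\Pr[Y\ge t]\le2^{-t}$ whenever $t\ge6\mathbf E[Y]$ [17, Theorem 4.4]. Hence
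$$\Pr[f^O(S)\ne f^\circ(S)]\le2^{-\epsilon d}\le2^{-\delta^2n/200}.$$

Consider an algorithm making at most $Q$ value queries. Fix its random choices and run it on $f^\circ$. This determines at most $Q+1$ sets, namely the queries and the output, which do not depend on $O$.

If $f^O$ agrees with $f^\circ$ on all of these sets, then the run on $f^O$ is identical. Its output then has value at most $1-1/e$. So for some $O$, the expected value of the output is at most
$$1-1/e+(Q+1)\,2^{-\delta^2n/200}.$$
By Lemma 4.1, a ratio of $1-1/e+\delta$ requires expected value at least
$$(1-1/e+\delta)(1-\delta/2)\ge1-1/e+\delta/2.$$
Therefore $Q+1\ge\frac\delta2\,2^{\delta^2n/200}$. ∎

## 5. Conclusions.

Up to polynomial factors in $n$, the randomized complexity of a $(1-1/e+\delta)$-approximation over a matroid is $2^{\Theta(\delta^2n)}$ in the value oracle model. The constants in our upper and lower bounds are far apart. It would be interesting to find the right constant as $\delta\to0$.

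The algorithm succeeds through a rare event, and we do not see how to produce that event deterministically. In particular, we do not settle the question in [5] of attaining exactly $1-1/e$ without randomization. Our lower bound is also specific to oracles. For explicitly given objectives, such as coverage functions, a larger gain may be possible in polynomial time.
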